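# Herds of LIMIDs: When Can Independent Decision Problems Be Solved Separately?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that several decision problems have the same limited memory influence diagram (LIMID), that their chance mechanisms are independent, and that their utilities add. It can still pay to solve them together, because the actions in one problem can serve as memory for another. We characterize the diagrams for which this never happens, whatever the finite state spaces, probabilities and utilities.

The criterion is graphical, applies to every LIMID, and can be checked in polynomial time. All soluble diagrams and some insoluble ones satisfy it. When it fails, there is a specification for which two identical copies are worth more than twice one copy. For diagrams that satisfy it, we also decide in polynomial time whether a given set of information arcs can be deleted without loss under every specification.

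*Key words:* Additivity; influence diagram; limited memory; partially nested information; signalling; value of information.

## 1 Introduction

This article asks when the maximum expected utility of a collection of independent decision problems is the sum of their individual maxima.

Lauritzen and Nilsson (2000) introduced LIMIDs through the story of a breeder who keeps no records and must treat a pig on the basis of its latest test. They analyse one animal, although the breeder has many. If the animals do not infect each other and share no resources, this seems harmless, and with full memory it is. With limited memory it need not be.

**Example 1 (Three pigs)** We keep the LIMID diagram of their PIGS problem and change the numbers. A pig is initially ill with probability 1/2. It finally sells for 1000 if healthy and for nothing if ill. In the first two months a treatment reverses the state of health, which otherwise persists. In the third month treatment has no effect. The first test is exact and the first treatment costs 200. The second test errs with probability 0.1, and later treatments are free.

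One pig is worth 900. A first policy that uses the test costs 100 on average. A first policy that ignores the test leaves the health uniformly distributed, and errors in the second test then cost 100.

With three pigs, let the breeder first treat the pig, if any, whose health differs from that of the other two. This costs 50 per pig on average and leaves all three in the same state. In the second month he treats all three if most of the tests are positive, and otherwise none. The majority errs with probability 0.028, so he earns 922 per pig. He still keeps no records. □

The gain comes from block coding. Such gains are familiar from information theory (Shannon 1959), from teams with signalling (Ho *et al.* 1978), and from the vector form of the counterexample of Witsenhausen (1968), studied by Grover and Sahai (2010). Those studies concern particular information structures. We determine exactly which diagrams permit a gain, a question which to our knowledge has not been considered. We call the remaining diagrams *additive*.

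The answer, Theorem 3, compares a LIMID with the diagram in which each decision inherits the observations of the decisions that can influence it. This diagram is partially nested in the sense of Ho and Chu (1972); related comparisons appear in Yüksel (2009). We must decide when the inherited observations are worthless.

Existing criteria for the value of information do not settle this. The reduction of Lauritzen and Nilsson was proved complete by van Merwijk *et al.* (2022), but only for chance observations in soluble diagrams. Lee and Bareinboim (2020) give a stronger sufficient condition for an observation to be worthless. Carey *et al.* (2024) prove a partial converse, and leave completeness open for insoluble diagrams and for remembered decisions. Both difficulties occur here. As a by-product, Corollary 2 gives a complete criterion for arbitrary sets of information arcs in additive diagrams, a class strictly larger than the soluble one.

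We use several known devices. The iteration in Section 3.1 is modelled on the ignorable information of Milch and Koller (2008), which concerns equilibria rather than global maxima. Its walks are those of Shachter (1998), adjusted for deterministic policies. Section 4.3 builds on the parity construction of Everitt *et al.* (2021) and Lee and Bareinboim (2020), and on the recursive use of indexed random keys by van Merwijk *et al.* (2022). Section 5 uses matrix embedding from steganography (Crandall 1998; Westfeld 2001).

## 2 Describing herds

### 2.1 Diagrams and specifications

A *diagram* $\mathcal L$ is a directed acyclic graph with chance nodes $\Gamma$, decision nodes $\Delta$ and childless value nodes $\Upsilon$. We write pa, an and de for parents, proper ancestors and proper descendants.

A *specification* $S$ gives a finite non-empty state space to each chance and decision node, a conditional probability table to each chance node, and a utility function $U_u$ of its parents to each value node $u$. The total utility is $\sum_u U_u$. A specification does not refer to the arcs into decisions, so it can be shared by diagrams that differ only in these arcs.

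The maximum expected utility $\mathrm{MEU}_{\mathcal L}(S)$ is attained by a pure strategy, and strategies below are pure unless stated otherwise. Under such a strategy, a configuration of the chance nodes determines all decisions. Its probability is the product of the corresponding table entries.

A chance node can be generated by drawing in advance one state for each configuration of its parents. We call this draw its *noise*.

### 2.2 Products

In the *product* $S\otimes S'$, every node carries a pair of states, the tables are multiplied, and the utilities are added. A decision sees both coordinates of its parents. We write $S^n$ for the product of $n$ copies of $S$. Solving the problems separately shows that

$$\mathrm{MEU}_{\mathcal L}(S\otimes S')\ge \mathrm{MEU}_{\mathcal L}(S)+\mathrm{MEU}_{\mathcal L}(S').\tag{1}$$

**Definition 1** A diagram is *additive* if equality holds in (1) for all $S$ and $S'$.

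### 2.3 Nested diagrams

**Definition 2** A diagram $\mathcal M$ is *nested* if the parent set $K(f)$ of each decision $f$ consists of chance nodes, and $K(d)\subseteq K(f)$ whenever the decision $d$ is an ancestor of $f$.

A diagram $\mathcal L$ is *subordinate* to $\mathcal M$ if they differ only in arcs into decisions, and every parent in $\mathcal L$ of a decision $f$ either lies in $K(f)$ or is a decision $d$ with $K(d)\subseteq K(f)$.

By induction along $\mathcal L$, a strategy for $\mathcal L$ then makes each decision $f$ a function of $K(f)$. It can thus be regarded as a strategy for $\mathcal M$, and $\mathrm{MEU}_{\mathcal L}\le\mathrm{MEU}_{\mathcal M}$.

Every diagram $\mathcal L$ is subordinate to its *closure*, in which $K(f)$ consists of the chance parents of $f$ and of the decision ancestors of $f$ in $\mathcal L$. The closure is nested, because it creates no new ancestors.

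A specification of $\mathcal M$ is *sharp* if its tables are strictly positive and it has exactly one global maximum strategy.

**Lemma 1** *Let $S$ be a specification of a nested diagram $\mathcal M$. Give the nodes new coordinates, while the old chance coordinates keep their tables. Suppose that the new coordinates of each chance node are generated, with independent noise, from the new coordinates of its chance parents and the full states of its decision parents.*

*Then under any strategy the old utility has expectation at most $\mathrm{MEU}_{\mathcal M}(S)$. If equality holds and $S$ is sharp, the old decision coordinates almost surely follow the maximum strategy for $S$.*

**Proof:** Fix the new noise $\xi$. The new coordinates of the chance ancestors of a decision $f$ are determined by the states of its decision ancestors. By nestedness and induction, the state of $f$ is therefore a function of the old coordinates of $K(f)$. This defines a strategy $q^\xi$ for $S$. The expectation in question is the average of $\mathrm{EU}(q^\xi)$ over $\xi$, and both statements follow. □

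In particular, nested diagrams are additive. The proof is valid for an arbitrary old utility function, whether or not it decomposes according to the value nodes.

## 3 Reduction within nested diagrams

Throughout this section $\mathcal M$ is nested.

### 3.1 The core

Let $H$ be obtained from $\mathcal M$ by deleting some arcs into decisions. A *walk* in $H$ is a sequence $v_0,\dots,v_k$ of successively adjacent nodes, with $k\ge1$ and repetitions allowed. An interior occurrence $v_i$ is a *collider* if $v_{i-1}\to v_i\leftarrow v_{i+1}$.

**Definition 3** The walk is *open for* the decision $f$ if

- its only value node is $v_k$, and $v_k\in\mathrm{de}_H(f)$;
- each decision $v_i$ is passed forward, meaning that $v_i\to v_{i+1}$ and, if $i>0$, $v_{i-1}\to v_i$;
- each interior occurrence of a chance node is a collider exactly when the node lies in $K(f)$.

A final segment of an open walk is open. So is a directed path to a value node in $\mathrm{de}_H(f)$ whose interior avoids $K(f)$.

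Let $H^0$ have no arcs into decisions. Let $H^{t+1}$ contain the arc $x\to f$ when $x\in K(f)$ starts a walk in $H^t$ that is open for $f$. These graphs increase to a limit, the *core*, which we henceforth denote by $H$. The *rank* of an arc is the first $t$ for which it belongs to $H^t$. We write $R(f)$ for the parents of $f$ in the core.

The core can be computed in polynomial time, since open walks are found by a search through pairs consisting of a node and a direction of arrival.

A chance node is *idle* for $f$ if it starts no walk in $H$ that is open for $f$. Thus all nodes of $K(f)\setminus R(f)$ are idle for $f$. Note also that if $R(f)\ne\emptyset$, then $\mathrm{de}_H(f)$ contains a value node.

The *scope* $\mathrm{sc}(v)$ of a chance or value node $v$ consists of $v$ itself if it is a chance node, its chance parents, and the sets $R(d)$ of its decision parents $d$.

**Lemma 2** *Let $h$ be a decision and $u\in\Upsilon\cap\mathrm{de}_H(h)$. Let $v$ be $u$ or a chance node in $\mathrm{an}_H(u)$. If some $y\in\mathrm{sc}(v)$ is idle for $h$, then $v\in\mathrm{an}_H(h)$, and all nodes of $\mathrm{sc}(v)\setminus R(h)$ are idle for $h$.*

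**Proof:** Take a directed path in $H$ from $y$ to $u$ which begins with $y=v$, with $y\to v$, or with $y\to d\to v$ for a decision $d$. It is not open, so its interior meets $K(h)$. The last such node starts an open walk and hence lies in $R(h)$. It occurs at or after $v$, so $v\in\mathrm{an}_H(h)$.

Suppose that $y'\in\mathrm{sc}(v)\setminus R(h)$ starts an open walk. Then $y'\notin K(h)$, so by nestedness $y'$ is $v$ or a parent of $v$. Take a shortest directed path in $H$ from $v$ to $K(h)$, possibly of length zero. It contains no decision, since the predecessor of that decision would lie in $K(h)$.

Now go from $y$ to $v$ as above, down this path and back, and then to $y'$ if $y'\ne v$. Continue along the open walk from $y'$. The result is an open walk from $y$, a contradiction. □

### 3.2 Ignoring idle observations

**Theorem 1** *Every specification of a nested diagram has a global maximum strategy in which each decision $f$ depends only on $R(f)$.*

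**Proof:** We transform a global maximum strategy without decreasing its expected utility. At each step the policy at $f$ is a function of a set $O(f)$ of chance nodes, initially $K(f)$, such that

$$R(f)\subseteq O(f)\subseteq\mathrm{an}_{\mathcal M}(f),\qquad O(f)\setminus R(f)\text{ is idle for }f.\tag{2}$$

The set $O(f)$ may temporarily leave $K(f)$, but it will end as $R(f)$. The *current graph* has $O(f)$ as the parent set of $f$. Each step introduces shared random noise without changing the expected utility, and then fixes the best value of this noise. Fix a topological order of $\mathcal M$.

*First phase.* We visit the chance nodes in reverse order, and arrange that a visited node lies in $O(f)$ only if it lies in $\mathrm{an}_H(f)$. On visiting $x$, put

$$D=\{f: x\in O(f)\setminus\mathrm{an}_H(f)\}.$$

The members of $D$ replace $x$ by a common simulated copy, drawn from the table of $x$ with fresh noise. To do so, they acquire the chance parents of $x$ and the sets $K(d)$ of its decision parents $d$. This suffices, since the policies at these $d$ have not yet been changed.

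Condition (2) is preserved for $f\in D$. Indeed $K(d)\subseteq K(f)$. Moreover $x$ is idle for $f$, and an open walk from a chance parent $y\notin K(f)$ could be prefixed by $x\leftarrow y$.

Consider a value node $u$. Its expectation can change only if some $f\in D$ is a current ancestor of $u$. All chance nodes after $x$ have been visited, so in that case $u\in\mathrm{de}_H(f)$. Lemma 2 then gives $x\notin\mathrm{an}_H(u)$. Hence every current directed path from $x$ to $u$ begins with an arc into $D$. Substituting the simulated copy therefore leaves the distribution of $\mathrm{pa}(u)$ unchanged.

*Second phase.* Now $O(f)\subseteq\mathrm{an}_H(f)$ for all $f$, so the current graph has the same ancestor relation as $H$. This will remain true.

Let $f$ be the first decision with $O(f)\neq R(f)$, and take $x\in O(f)\setminus R(f)$. Join two nodes of $(\Gamma\cap\mathrm{an}_H(f))\setminus R(f)$ if both lie in the scope of one chance node of $\mathrm{an}_H(f)$. Let $C$ be the connected component of $x$. For a decision $h$, put

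$$E(h)=\{v\in\Gamma\cap\mathrm{an}_H(h):\mathrm{sc}(v)\cap C\ne\emptyset\}.$$

Let $B$ consist of the nodes outside $C$ in the scopes of $E(f)$. Then $B\subseteq R(f)$.

Call $h$ a *user* if $O(h)$ meets $C$ and $R(h)$ does not. Let $D$ be the set of users with $E(h)=E(f)$. It contains $f$.

Suppose that $h$ is a user, $u\in\Upsilon\cap\mathrm{de}_H(h)$, and $E(f)\subseteq\mathrm{an}_H(u)$. Some node of $C$ is idle for $h$. Applying Lemma 2 along the scopes that connect $C$, and then once more, we obtain:

(a) all nodes of $(B\cup C)\setminus R(h)$ are idle for $h$;

(b) the nodes of $(\Gamma\cap\mathrm{an}_H(u))\cup\{u\}$ whose scopes meet $C$ are exactly those of $E(h)$.

Every $h\in D$ has such a value node, since $\emptyset\ne O(h)\subseteq\mathrm{an}_H(h)$ implies $R(h)\neq\emptyset$.

Let $G$ be the product of the tables of $E(f)$, with the current policies substituted for decisions. These decisions precede $f$, so $G$ is a function of $B\cup C$ alone. The members of $D$ now acquire $B$ and replace $C$ by a common simulated copy. Given $B$, this copy has distribution $G/Z$, where $Z=\sum_C G$, and an arbitrary distribution if $Z=0$. By (a), condition (2) is preserved.

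Again only value nodes $u$ with an ancestor in $D$ are affected. For such $u$, statement (b) shows that $E(f)$ is the set of nodes of $(\Gamma\cap\mathrm{an}_H(u))\cup\{u\}$ whose scopes meet $C$. It also shows that every user in $\mathrm{an}_H(u)$ belongs to $D$.

The expectation of $U_u$ is thus a sum of $GQ$ over the configurations of the chance ancestors of $u$, where $Q$ depends on $C$ only through the policies of $D$. The simulation replaces $\sum_C GQ$ by $Z\sum_C(G/Z)Q$, which is the same number.

The step shrinks $O(f)\setminus R(f)$ and changes no earlier decision. Repeating it completes the proof. □

## 4 Lapses of memory

### 4.1 Chains

A decision need not observe all of $R(f)$, since an observed decision may summarize what matters. We now describe when such a summary is adequate. For a chance node $x$ we put $R(x)=\{x\}$.

**Definition 4** A decision $f$ *heeds* a chance or decision node $n$ if $n$ starts a walk in the core which is open for $f$ and whose second node is not a decision.

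A *chain* from $f$ to $n$ is a sequence of decisions $f=f_0,\dots,f_r$, with $r\ge0$, such that each heeds the next, $f_r$ heeds $n$, and $R(n)\subseteq K(f_l)$ for all $l$.

A member $f_j$ with $j\ge1$ is *transparent* if $R(f_j)\subseteq K(f_l)$ for all $l<j$. The chain is *blocked* by a set of nodes if that set contains a transparent member.

**Definition 5** Let $\mathcal L$ be subordinate to $\mathcal M$. A *lapse* is a chain in $\mathcal M$ from a decision $e$ to a chance node $x\notin\mathrm{pa}_{\mathcal L}(e)$ that is not blocked by $\mathrm{pa}_{\mathcal L}(e)$.

**Theorem 2** *Let $\mathcal L$ be subordinate to a nested diagram $\mathcal M$. Then $\mathrm{MEU}_{\mathcal L}(S)=\mathrm{MEU}_{\mathcal M}(S)$ for every specification $S$ if and only if there is no lapse. This can be decided in polynomial time.*

The proof occupies the rest of this section.

**Lemma 3** *(i) In a chain to $n$ we have $R(n)\subseteq R(f_l)$ for all $l$. In particular, $R(f_j)\subseteq R(f_0)$ if $f_j$ is transparent.*

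*(ii) If a decision $h\in\mathrm{de}_H(f)$ heeds $n$, then so does $f$.*

**Proof:** If $f$ heeds $n$ and $x\in R(n)\cap K(f)$, then $x\in R(f)$, because either $x=n$ or the walk from $n$ can be prefixed by $x\to n$. This gives (i) by backward induction along the chain.

For (ii), take the walk from $n$ that is open for $h$. Since $K(f)\subseteq K(h)$, it is open for $f$ unless it has a collider outside $K(f)$. Let $v$ be the first such collider. The final segment from $v$ shows that $v\in R(h)$. Replace this segment by $v\to h$ followed by a directed path in $H$ to a value node. The new walk is open for $f$ and has the same second node. □

### 4.2 Freezing decisions

Fix a decision $e$. List its decision parents in $\mathcal L$ as $d_1,\dots,d_m$, in non-decreasing order of $|R(d)|$, and put $F_i=\{d_1,\dots,d_i\}$.

We define diagrams $\mathcal M_0=\mathcal M,\mathcal M_1,\dots,\mathcal M_m$, and write $R_i(f)$ for the parents of $f$ in the core of $\mathcal M_i$. In $\mathcal M_i$, each $d_j\in F_i$ is *frozen*: it becomes a chance node with parents $R_{j-1}(d_j)$. Every other decision $f$ has parents

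$$K_i(f)=\{n\in\Gamma\cup F_i:R(n)\subseteq K(f)\}.$$

The symbols $\Gamma,\Delta,K,R,H$, and all chains, continue to refer to $\mathcal M$.

**Lemma 4** *Each $\mathcal M_i$ is a nested diagram. If $n\in R_i(f)$, there is a chain from $f$ to $n$ that is not blocked by $F_i$.*

**Proof:** We use induction on $i$. By the earlier cases and Lemma 3(i), every parent $n$ of a frozen node $d$ satisfies $R(n)\subseteq R(d)$.

Consider a directed path $n\to h_1\to\dots\to h_s$ in $\mathcal M_i$ with all $h_l\in\Delta$. The nodes $h_1,\dots,h_{s-1}$ are frozen, so $R(n)\subseteq K(h_s)$. If $n\in\Gamma$, this run can therefore be shortened to the arc $n\to h_s$ of $\mathcal M$. Arcs between frozen nodes increase the index. It follows that $\mathcal M_i$ is acyclic and creates no new ancestor relations between unfrozen nodes, so it is nested. Furthermore,

$$\text{every frozen ancestor of }f\text{ in }\mathcal M_i\text{ lies in }K_i(f).\tag{3}$$

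Indeed, on a directed path from this ancestor to $f$, the initial run of nodes of $\Delta$ ends at $f$ or at an ancestor of $f$ in $\mathcal M$.

Next we use induction on the rank of $n\to f$ in $\mathcal M_i$. Take an open walk $n=v_0,\dots,v_k$ at the preceding stage of the construction of its core. For every arc $n'\to h$ at that stage with $h\in\Delta$, we already have a chain from $h$ to $n'$, and hence $R(n')\subseteq R(h)$.

Frozen nodes are passed forward by this walk. If a frozen $v_j$ lies in $K_i(f)$, then so do its parents. Thus $v_{j+1}$ is not one of them, and $j=0$. If $v_j\notin K_i(f)$, it is an interior non-collider. An arc $v_j\to v_{j-1}$ would then begin a directed path to a collider or to $n$, contrary to (3).

Write the beginning of the walk as $n=h_0\to h_1\to\dots\to h_s$, where $h_1,\dots,h_s\in\Delta$ and $s\ge0$ is maximal. Shorten the later runs in the walk, and also those in a directed path from $f$ to $v_k$. This uses only arcs of $H$ and shows that $f$ heeds $h_s$.

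Now form the sequence consisting of $f$, followed by the known chain from $h_s$ to $h_{s-1}$, and so on down to the known chain from $h_1$ to $h_0$. Since $R(n)\subseteq R(h_l)$ for all $l$, this is a chain from $f$ to $n$.

Suppose that it has a transparent member $g\in F_i$. Then $R(g)\subseteq K(f)$. A frozen $h_l$ with $l\ge1$ is an interior non-collider, so it satisfies $R(h_l)\not\subseteq K(f)$. Hence $g$ is a later member of the piece that begins with some $h_l$, and it is transparent within that piece.

If $h_l$ is not frozen, this contradicts the induction on rank. If $h_l=d_j$, the piece is not blocked by $F_{j-1}$, so $|R(g)|\ge|R(d_j)|$. Lemma 3(i) then gives $R(g)=R(d_j)\not\subseteq K(f)$, again a contradiction. □

**Proof of sufficiency in Theorem 2:** First give every decision $h$, in both diagrams, a new value node $u_h$ whose only parent is $h$. This changes neither the core nor the existence of a lapse. To see this, consider a walk that uses the old core, is open for $f$, and ends at $u_h$. Either it is the single arc $f\to u_f$, or $R(h)\ne\emptyset$. In the latter case it can instead be continued from $h$ to an original value node. Thus the only new relations say that a decision heeds itself, and consecutive repetitions can be deleted from a lapse.

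Sharp specifications are now dense. Indeed, suppose that two strategies for $\mathcal M$ differ at a decision $f$ for some configuration of $K(f)$. The difference of their expected utilities is a polynomial in the parameters. It is not identically zero, since we can make that configuration certain and use $u_f$ alone to reward one of the two actions. By continuity of MEU, it suffices to consider a sharp specification. Let $q$ be its maximum strategy.

We claim that under $q$, every decision $f\notin F_i$ is a function of the values of $R_i(f)$. Given the earlier cases, equip the frozen nodes of $\mathcal M_i$ with deterministic tables that reproduce their values under $q$. Each frozen $d$ is then a function of $R(d)$. Every strategy for $\mathcal M_i$ therefore gives a strategy for $\mathcal M$ with the same expected utility, and $q$ arises in this way. Theorem 1 applied to $\mathcal M_i$, together with the uniqueness of $q$, proves the claim.

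If there is no lapse, Lemma 4 gives

$$R_m(e)\subseteq\mathrm{pa}_{\mathcal L}(e)\quad\text{for every decision }e,\tag{4}$$

where the sequence of diagrams is constructed separately for each $e$. By the claim, (4) implies that $q$ can be carried out in $\mathcal L$. □

### 4.3 Bonuses

For the converse we construct a specification in which a lapse is costly. We first allow utility terms that the diagram does not provide, and then remove them.

A *bonus* between a node $n$ and a decision $f$ is a term $wab$ added to the total utility. Here $w>0$, while $a$ and $b$ are $\pm1$-valued functions of the states of $n$ and $f$ respectively.

Each bonus comes with a *route*. This consists of a walk from $n$ to a value node $u$ that is open for $f$, and a directed path from $f$ to $u$, both in $H$. We require either that $n\in K(f)$, or that $n\neq f$ is a decision and the path avoids $K(n)$.

**Definition 6** Let $x\notin\mathrm{pa}_{\mathcal L}(e)$ be a chance node. A *witness* is a sharp specification of $\mathcal M$, possibly with bonuses, together with chance configurations $\omega,\omega'$ that differ only at $x$, such that:

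- under the maximum strategy, $e$ acts differently in $\omega$ and $\omega'$, while every decision in $\mathrm{pa}_{\mathcal L}(e)$ acts alike;
- if the walk of a bonus has a decision as its second node, then its factor $a$ agrees in $\omega$ and $\omega'$.

A witness without bonuses satisfies $\mathrm{MEU}_{\mathcal L}<\mathrm{MEU}_{\mathcal M}$, since no strategy for $\mathcal L$ can reproduce its unique maximum strategy.

**Lemma 5** *Given a witness and one of its bonuses, there is a witness in which this bonus is replaced by finitely many new ones. Each new bonus lies between the ends of an arc into a decision on the old route, and it may be given any route.*

**Proof:** Let the bonus be $wab$, with walk $n=v_0,\dots,v_k=u$. All bits below take the values $\pm1$, and different occurrences of a node receive different bits. A *report* is a new bit at a decision, together with a new bonus that rewards agreement with a specified bit of its predecessor on the route.

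If $v_1$ is a decision, let it report $a$ and put $j=2$. If $v_1\to v_0$, put $j=0$. Otherwise put $j=1$. In all cases $v_j$ is a chance or value node with access to $a$ or to its report. Let $0<\eta\le1/2$.

*The walk.* For $\beta=\pm1$ and $i\ge j$ we introduce a bit $s_i^\beta$ at $v_i$. At a decision it is a report of $s_{i-1}^\beta$. At any other node, its *inputs* are the bits $s_{i'}^\beta$ with $i'=i\pm1$, $i'\ge j$ and $v_{i'}\to v_i$. It is drawn with mean equal to $m_i$ times the product of its inputs, where

$$m_j=\tfrac12(1+\eta\beta a).$$

For $i>j$ we put $m_i=0$ if there are no inputs, in which case we call the position a *fork*, and $m_i=1/2$ otherwise.

*The path.* Give $f$ a new bit $\gamma$. For each $\beta$, send the number $\gamma\mathbf 1\{b=\beta\}$ along the directed path. A decision reports the bit it receives. Any other node draws a bit whose mean is half of what it receives.

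*The payment.* The node $u$ pays, in addition, $W$ times the sum over $\beta$ of the product of its walk bit and its path bit. Since $u$ is a value node, it uses the means of these bits instead of drawing them. We delete the old bonus. All tables remain strictly positive.

Consider first only strategies in which all reports are truthful. Call a walk bit *visible* if it is located in $K(f)$, and let $\kappa^\beta$ be the product of the visible bits with superscript $\beta$. The visible positions are the colliders, together with position $0$ when $j=0$.

For fixed $a$, write each drawn walk bit as the product of its inputs and an independent sign of mean $m_i$. In $\kappa^\beta s_k^\beta$, the sign of each fork occurs twice and every other sign occurs once. Visible positions and forks alternate along the walk, and each visible position is followed by a fork. The visible bits are therefore uniform and independent of the signs at non-forks. Given the visible bits, the mean of $s_k^\beta$ is a positive constant times $\kappa^\beta(1+\eta\beta a)$.

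Neither $f$ nor any of its decision ancestors sees a path bit or an invisible walk bit. The same holds for $n$ and its decision ancestors. This is clear if $n\in\mathrm{an}_{\mathcal M}(f)$. Otherwise $n$ is a decision and the walk has no collider, so its later nodes are descendants of $n$, while the path avoids $K(n)$ by assumption.

Thus $a,b,\gamma$ and the old coordinates of the ancestors of $f$ and $n$ are unaffected by these bits, once the visible ones are given. Summing them out, the expected new payment is

$$W\theta\,\mathbf E[\gamma\kappa^b(1+\eta ab)],$$

where $\theta>0$ depends only on the route. Choose $W$ so that $W\theta\eta=w$.

There are finitely many strategies, and the probabilities of all chance configurations are bounded below uniformly in $\eta$. For small $\eta$, the term $(w/\eta)\mathbf E[\gamma\kappa^b]$ therefore forces $\gamma=\kappa^b$ everywhere. Under this constraint, the expected utility is a constant plus the expectation of the old total utility, including the deleted bonus.

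The latter expectation is continuous at $\eta=0$, where Lemma 1 applies. Its only maximizer at $\eta=0$ follows the old maximum strategy in the old coordinates. By finiteness the same is true for small positive $\eta$. Fix such an $\eta$, and then make the new bonuses so large that every maximum strategy reports truthfully. The new specification is sharp.

Finally, extend $\omega$ and $\omega'$ by setting all new chance bits to $+1$. Then $\gamma=1$ in both. Every reported bit also agrees in the two configurations; for a report of $a$ at $v_1$, this is the second condition in Definition 6. Hence both conditions of that definition are preserved. □

### 4.4 From a lapse to a witness

**Proof of necessity in Theorem 2:** Take a shortest lapse $e=f_0,\dots,f_r$, leading to $x$. Then $f_{l+1}\notin\mathrm{de}_H(f_l)\cup\{f_l\}$ for every $l<r$. Otherwise Lemma 3(ii) would allow us to delete $f_{l+1}$, and no member would become transparent because $K(f_l)\subseteq K(f_{l+1})$.

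It follows that a bonus between $f_{l+1}$ and $f_l$ has a route. Take a walk from $f_{l+1}$ that is open for $f_l$, ending at $u$, and any directed path in $H$ from $f_l$ to $u$. If $f_{l+1}\in\mathrm{an}_{\mathcal M}(f_l)$, this path avoids $K(f_{l+1})$. Otherwise the walk is directed, so $u\in\mathrm{de}_H(f_{l+1})$. The last node of the path in $K(f_{l+1})$, if there were one, would then lie in $R(f_{l+1})$. This would put $f_{l+1}$ in $\mathrm{de}_H(f_l)$.

For each $j\geq1$ with $f_j\in\mathrm{pa}_{\mathcal L}(e)$, let $i(j)$ be the largest $l<j$ with $R(f_j)\not\subseteq K(f_l)$. It exists because the chain is not blocked. Choose $y_j\in R(f_j)\setminus K(f_{i(j)})$, and put

$$J_l=\{j:i(j)<l\le j\}.$$

Lemma 3(i) gives $y_j\in R(f_l)$ for $j\in J_l$.

Place independent fair bits $\chi$ at $x$ and $\varphi_j$ at $y_j$, and give $f_l$ an action bit $b_l$. There are no other coordinates, and the ordinary utilities are zero. With $b_{r+1}=\chi$, let the total utility be

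$$\sum_{l=0}^r w_l\,b_l\Big(b_{l+1}+1-2^{-r}+\sum_{j\in J_l}(\varphi_j-1)\Big).\tag{5}$$

This is a sum of bonuses. We route $b_r\chi$ by a walk whose second node is not a decision, which is possible because $f_r$ heeds $x$. A term in $b_l$ alone has a constant factor $a$ and uses the route of $b_lb_{l+1}$.

Choose $w_r\gg\dots\gg w_0>0$, so that the expected summands are maximized lexicographically. We claim that there is a unique maximum strategy, given by

$$b_l=+1\iff\chi=+1\text{ and }\varphi_j=+1\text{ for all }j\in J_l.\tag{6}$$

Use backward induction on $l$. The decision $f_l$ sees all bits on the right of (6). If one of them is $-1$, the bracket in (5) is negative. Otherwise $b_{l+1}=+1$ has conditional probability at least $2^{-r}$, because any further bit $\varphi_j$ that it requires has $i(j)=l$ and is not seen by $f_l$. The bracket then has positive conditional mean. This proves (6).

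Let $\omega$ and $\omega'$ have all $\varphi_j=-1$ and opposite values of $\chi$. Since $J_0=\emptyset$, the decision $e$ acts differently in them. If $f_j\in\mathrm{pa}_{\mathcal L}(e)$, then $j\in J_j$, so $b_j=-1$ in both. We have a witness.

Now apply Lemma 5 repeatedly. Whenever a new bonus lies on an arc of rank $t$, route it within $H^{t-1}$. Its own removal then creates bonuses only on arcs of lower rank. The process terminates in a witness without bonuses, which proves necessity.

It remains to justify the running time. Test (4), after adding the value nodes $u_h$. This requires $O(|\Delta|^2)$ computations of a core. If the test succeeds, the maxima agree for every specification, as shown in Section 4.2. If it fails, Lemma 4 gives a lapse. □

## 5 Additive LIMIDs

### 5.1 The characterization

**Theorem 3** *Let $\mathcal L$ be any diagram and let $\mathcal M$ be its closure. The following conditions are equivalent and can be decided in polynomial time:*

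1. *$\mathcal L$ is additive;*
2. *$\mathrm{MEU}_{\mathcal L}(S^2)=2\,\mathrm{MEU}_{\mathcal L}(S)$ for every specification $S$;*
3. *$\mathrm{MEU}_{\mathcal L}(S)=\mathrm{MEU}_{\mathcal M}(S)$ for every specification $S$;*
4. *$\mathcal L$ has no lapse relative to $\mathcal M$.*

**Proof:** Theorem 2 gives the equivalence of 3 and 4, and the running time. Condition 3 implies 1 because $\mathcal M$ is additive, and 1 implies 2. It remains to show that a lapse contradicts 2. Let $S$ be the witness without bonuses constructed above.

Define a specification $N$, the *notebook*, with zero utilities and one bit at each decision. Each chance node records the bits of all decisions that reach it by a directed path whose interior consists of chance nodes.

Put $T=S^k\otimes N$. We claim that, for large $k$,

$$\varepsilon=\mathrm{MEU}_{\mathcal M}(T)-\mathrm{MEU}_{\mathcal L}(T)>0.$$

Otherwise some strategy for $\mathcal L$ attains $k\,\mathrm{MEU}_{\mathcal M}(S)$. By Lemma 1, it almost surely follows the maximum strategy for $S$ in each of the $k$ factors. Consider the $2^k$ events in which every factor has chance configuration $\omega$ or $\omega'$. They have positive probability and require distinct actions at $e$. But the parents of $e$ can distinguish them only through their notebook coordinates, whose number of states does not depend on $k$. This proves the claim.

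Now take $m+n$ copies of $T$, where $n=2^p-1$. Call $m$ of them *favoured*. Call the others *carriers*, and label them by the non-zero vectors of $\mathbb F_2^p$. Given $m$, choose $p$ so large that, for every decision $d$, the configurations of $K(d)$ in the favoured copies can be encoded by vectors of $\mathbb F_2^p$.

The *message* of a decision is the sum of the labels of the carriers in which its notebook bit is $+1$. Changing at most one notebook bit turns this message into any desired vector.

Each decision $d$ acts as follows. In every carrier, it applies its policy from a fixed maximum strategy for $T$ in $\mathcal L$. It then changes at most one notebook bit, so that its message encodes $K(d)$ in the favoured copies. In the favoured copies it follows a maximum strategy for $T$ in $\mathcal M$.

By induction, $d$ has the information needed for this. The set $K(d)$ is the union of its chance parents and the sets $K(d')$ of decisions $d'$ that reach it directly or through chance nodes only. The messages of all such $d'$ are visible in the parents of $d$.

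For any value of the noise, at most $|\Delta|$ carriers have a bit changed. All other carriers evolve exactly as under the fixed strategy. If $\rho$ is the range of the total utility in $T$, it follows that

$$\mathrm{MEU}_{\mathcal L}(T^{m+n})\ge(m+n)\,\mathrm{MEU}_{\mathcal L}(T)+m\varepsilon-|\Delta|\rho.$$

For large $m$ this is a strict gain. By (1), a strict gain persists for every larger number of copies, in particular for some power of two. Thus one of the successive doublings of $T$ violates condition 2. □

If $\mathcal L$ has no arcs between decisions, no chain from $e$ is blocked by $\mathrm{pa}_{\mathcal L}(e)$. By Lemma 3(i) and Lemma 4 with $i=0$, such a diagram is additive exactly when it contains the core of its closure.

### 5.2 Solubility and the value of information

We use two results of Lauritzen and Nilsson (2000). First, passing to the minimal reduction preserves the maximum expected utility. Second, in a soluble diagram one cycle of Single Policy Updating gives a global maximum, provided that it starts from the uniform random strategy and follows an exact solution ordering backwards.

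**Corollary 1** *A diagram whose minimal reduction is soluble is additive. In particular, soluble diagrams are additive.*

**Proof:** By the first result it suffices to treat a soluble diagram. Apply Single Policy Updating to $S\otimes S'$. The uniform strategy is a product of strategies for the two factors. While the current strategy is a product, the conditional expected utility at a decision is a sum of two terms, one for each factor. Each update can therefore be chosen as a product. By the second result, a product strategy is a global maximum. □

**Corollary 2** *Let $\mathcal L$ be additive, and obtain $\mathcal L'$ by deleting any set of arcs into decisions. The deletion preserves the maximum expected utility for every specification if and only if $\mathcal L'$ has no lapse relative to the closure of $\mathcal L$. This can be decided in polynomial time.*

**Proof:** The diagram $\mathcal L'$ is subordinate to the closure of $\mathcal L$. Combine Theorem 2 with condition 3 of Theorem 3. □

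**Example 2 (An insoluble additive diagram)** Take a chance node $x$, decisions $d,g,e$, and information arcs $x\to d$, $x\to g$ and $d\to e$. Let three value nodes have parents $\{x,d\}$, $\{d,g\}$ and $\{g,e\}$. The diagram is minimal and has no extremal decision. It is not partially nested, since $e$ sees $d$ but not $x$.

In the closure, $K(f)=R(f)=\{x\}$ for all three decisions, and only $d$ heeds $x$. Every chain from $e$ to $x$ therefore ends with the transparent member $d$ and is blocked. The diagram is additive.

Now add a chance node $y$ as a parent of $d$ and of the first value node. Then $R(d)=\{x,y\}\not\subseteq K(g)$, so the chain $e,g,d$ to $x$ is a lapse. Additivity is lost, although $e$ still observes the only decision that heeds $x$. □

**Example 3 (PIGS)** Write $h_i,t_i,d_i$ for the health, test and treatment in month $i$, and $u_4$ for the market price. In the closure of the LIMID version, the walk

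$$t_1\leftarrow h_1\to h_2\to h_3\to h_4\to u_4$$

is open for $d_2$. Thus $d_2$ alone forms a lapse, in agreement with Example 1.

The closure has the same maximum expected utility as the version with full memory. For the original numbers, Lauritzen and Nilsson report the rounded values 727 with limited memory and 729 with full memory. By (1) and Lemma 1, the value per pig in a herd of any size lies between these two maxima. □

## 6 Perspectives

For an additive diagram, analysing each of several independent problems on its own loses nothing. For every other diagram, there are specifications in which it loses utility, and two identical problems suffice to show this.

The criterion concerns the diagram alone. The specifications constructed from a lapse can have very large state spaces and widely separated utility scales, and we have not tried to minimize either. Nor does the criterion decide whether a particular specification benefits from pooling. For the original numbers in PIGS, we leave open whether any herd does strictly better than its pigs treated separately.
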